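# Boundary conditions valid for every roughness penalty in operator-based mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the operator-based mixed model for functional data, the boundary conditions stay fixed while a differential operator of order $2k$ is estimated. We determine which boundary conditions remain valid for all operators with constant coefficients. Linear boundary conditions always give a covariance if and only if they pass a test involving just two operators, and the separated conditions that pass are parametrized by truncated Stieltjes moment sequences. Of the $4^k$ conditions proposed by Markussen, exactly $(k+1)^2$ always give a covariance, exactly $4k^2$ always give invertible endpoint matrices, and for $k\ge3$ exactly $2(k+1)^2-4$ always give a well-defined smoother. The last two counts rest on a classification of the Schur polynomials that never vanish at the roots of a real stable polynomial.

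## 1. Introduction

This paper asks which boundary conditions can be chosen before the roughness penalty is known. The question arises in the model of Markussen [9],
$$y=\Gamma\beta+Zu+x+\varepsilon ,$$
where $\beta$ and $u$ are fixed and random effects, $\varepsilon$ is measurement noise, and $x$ contains readings of independent Gaussian curves at $N$ equidistant points of $[a,b]$. Up to a scale factor, the covariance of a curve is the Green's function of an operator $\mathscr L=\sum_l\mathscr K_l^\dagger\mathscr K_l$ of order $2k$ with real constant coefficients. The boundary conditions are
$$\theta^{(j)}(a)=0\quad(j\in A),\qquad \theta^{(j)}(b)=0\quad(j\in B). \tag{1}$$
Here each of the sets $A,B\subset\{0,\dots,2k-1\}$ contains exactly one of $j$ and $2k-1-j$, for every $j$. We call such sets *standard*. The pair $(A,B)$ is chosen once, whereas $\mathscr L$ varies as the likelihood is maximized.

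The method makes three demands on $(A,B)$. The numerically stable formulae of [9], Proposition 2, invert a generalized Vandermonde matrix at each endpoint. The predictor and the log determinant use the inverse of $v\mathbb I+\Delta\mathscr L$ for $0<v\le1$, where $\Delta=(b-a)/N$. Finally, the Green's function should be a covariance.

All three demands are met when $\mathscr L=c_0+c_k(-\partial^2)^k$ with $c_0,c_k>0$. For general operators, positivity is derived in [9] from the identity $\int\theta\,\mathscr K^\dagger\mathscr K\theta=\int|\mathscr K\theta|^2$, but this identity can fail under (1). For $\mathscr K=\partial^2+\partial$, $A=B=\{2,3\}$ and $\theta(t)=t$, its two sides are $0$ and $b-a$.

To describe what is true, define the *staircases*
$$A_r=\{0,1,\dots,r-1\}\cup\{r+1,r+3,\dots,2k-r-1\},\qquad r=0,\dots,k,$$
and call their complements $A_r^c$ in $\{0,\dots,2k-1\}$ *co-staircases*. All of these sets are standard, and only $A_0=A_1^c$ and $A_1=A_0^c$ belong to both families. We prove the following.

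| Holds for every operator | Exactly when | Number of pairs |
|---|---|---|
| Endpoint matrices invertible (at distinct roots) | each of $A,B$ is a staircase or a co-staircase | $4k^2$ |
| $v\mathbb I+\Delta\mathscr L$ invertible | $k\le2$, or both are staircases, or both are co-staircases | $2(k+1)^2-4$ for $k\ge3$ |
| Green's function is a covariance | both are staircases | $(k+1)^2$ |

For $k=3$ the counts are 36, 28 and 16, out of 64. We settle the covariance question for all linear boundary conditions, including coupled ones, and the endpoint question for all sets of derivative orders.

For a single operator, the nonnegative self-adjoint boundary conditions are described by the classical extension theory that begins with Krein [7]. The closest work is that of Raket, who parametrizes the positive realizations of $-\partial^2$ [13] and of $(-\partial^2)^k$ [14] by endpoint covariance matrices. For that operator and the conditions (1), strict positivity reduces to Pólya's criterion [11]; see [14], Corollary 3.3. These classifications hold the operator fixed. Here one set of conditions has to serve the whole cone of operators. It is then usually not self-adjoint, so invertibility becomes a separate question. Earlier work on Schur polynomials is discussed in Section 3.2.

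Section 2 fixes terminology and collects standard determinant formulae. Section 3 contains the classifications and their proofs. Section 4 returns to inference in the mixed model.

## 2. Operators and characteristic determinants

Put $D=-\partial^2$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[a,b]$. If $\mathscr K=q(\partial)$ for a real polynomial $q$, then $\mathscr K^\dagger\mathscr K=p(D)$ with $p(\omega^2)=|q(i\omega)|^2$. By spectral factorization, every polynomial $p$ that is nonnegative on $[0,\infty)$ arises in this way. If $\deg p\le k$, splitting $q$ into its even and odd parts gives
$$p(\mu)=g(\mu)^2+\mu h(\mu)^2,\qquad 2\deg g\le k,\quad 2\deg h+1\le k. \tag{2}$$
Let $\mathcal P$ be the convex set of polynomials of degree $k$ that are strictly positive on $[0,\infty)$. Up to positive factors, the operators $v\mathbb I+\Delta\mathscr L$ with $v>0$ are exactly the operators $p(D)$ with $p\in\mathcal P$.

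By *boundary conditions* we mean $2k$ independent homogeneous linear equations in $\theta^{(j)}(a)$ and $\theta^{(j)}(b)$, $0\le j<2k$, with fixed real coefficients. They define a space $\mathcal H\subset\mathcal C^{2k}([a,b];\mathbb R)$. We call them *solvable* if $p(D)$ is invertible on $\mathcal H$ for all $p\in\mathcal P$ and all $a<b$. We call them *Gaussian* if, in addition, the Green's function is always symmetric and positive semidefinite.

Equivalently, the conditions are Gaussian if $p(D)$ is symmetric and nonnegative on $\mathcal H$ for all $a<b$ and all $p$ of the form (2). One direction follows by taking limits. For the other, $p\in\mathcal P$ implies $p-\epsilon\in\mathcal P$ for some $\epsilon>0$, so nonnegativity gives strict positivity.

For a set $A=\{\alpha_1<\dots<\alpha_n\}\subset\mathbb N_0$, let
$$s_A(z_1,\dots,z_n)=\frac{\det\{z_j^{\alpha_i}\}}{\prod_{i<j}(z_j-z_i)}.$$
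This Schur polynomial is symmetric and homogeneous, with nonnegative coefficients [8]. The elementary symmetric polynomials are denoted by $e_i$, so that $s_{A+c}=e_n^c\,s_A$.

Let $\mathcal R_n$ consist of the unordered $n$-tuples $\eta$ in the open right half-plane that are invariant under conjugation. In the coordinates $e_1,\dots,e_n$ it is an open subset of $\mathbb R^n$. It is connected, since all entries can be moved linearly to 1. For $p\in\mathcal P$ the zeros of $p(-z^2)$ are $\pm\eta_1,\dots,\pm\eta_k$ with $\eta\in\mathcal R_k$, and every $\eta\in\mathcal R_k$ occurs.

For any real $p$ of degree $k$, let $\varphi_0,\dots,\varphi_{2k-1}$ solve $p(D)\varphi_j=0$ with $\varphi_j^{(i)}(0)=1_{i=j}$ for $i<2k$. If $|A|+|B|=2k$, let $\delta_{A,B}(p,T)$ be the determinant with rows $\{\varphi_j^{(\alpha)}(0)\}_j$, $\alpha\in A$, followed by $\{\varphi_j^{(\alpha)}(T)\}_j$, $\alpha\in B$, each in increasing order. It is real and continuous. It vanishes exactly when $p(D)$ is singular under (1) on an interval of length $T$.

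If the set $\mathcal Z$ of zeros of $p(-z^2)$ has $2k$ elements, then Laplace expansion in the basis $\mathrm e^{zt}$ gives
$$\delta_{A,B}(p,T)=\sum_{I\subset\mathcal Z,\ |I|=|B|}\frac{s_A(\mathcal Z\setminus I)\,s_B(I)}{\prod_{z\in I,\,w\in\mathcal Z\setminus I}(z-w)}\exp\Big(T\sum_{z\in I}z\Big). \tag{3}$$
For $|A|=|B|=k$ and $p\in\mathcal P$ it follows that
$$\lim_{T\to\infty}\mathrm e^{-Te_1(\eta)}\delta_{A,B}(p,T)=\frac{s_A(-\eta)\,s_B(\eta)}{\prod_{i,j}(\eta_i+\eta_j)}. \tag{4}$$

When $A=B$ we also use $\delta^{\rm ev}_A(p,T)=\det\{\varphi_{2j}^{(\alpha)}(T/2)\}_{\alpha\in A,\,0\le j<k}$. It vanishes when the homogeneous problem on $[-T/2,T/2]$ has a nonzero even solution. The basis $\cosh(\eta_jt)$ gives
$$\lim_{T\to\infty}\mathrm e^{-Te_1(\eta)/2}\delta^{\rm ev}_A(p,T)=\frac{2^{-k}s_A(\eta)}{\prod_{i<j}(\eta_i+\eta_j)}. \tag{5}$$
Both limits are locally uniform over tuples with distinct entries. Both denominators are real and nonzero on $\mathcal R_k$, hence positive. By rescaling time, each determinant has the same sign at $(p,T)$ as at $(p(\cdot/T^2),1)$. Thus the length of the interval is immaterial when classifying the conditions (1).

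## 3. Classification of the boundary conditions

### 3.1. Covariance functions

Collect the boundary data of $\theta$ in $X=(X_0,\dots,X_{k-1})\in\mathbb R^{4k}$, where $X_i=(\xi_i,\nu_i)$ and
$$\xi_i=\big(D^i\theta(a),\,D^i\theta(b)\big),\qquad \nu_i=\big(\partial D^i\theta(a),\,-\partial D^i\theta(b)\big).$$
Boundary conditions say that $X$ lies in a subspace $\Lambda$ of dimension $2k$. For $0\le j\le k$, integration by parts gives
$$\langle D^j\theta,\tilde\theta\rangle-\langle\theta^{(j)},\tilde\theta^{(j)}\rangle
=Q_j(X,\tilde X):=\sum_{0\le i<j/2}\nu_{j-1-i}\cdot\tilde\xi_i-\sum_{j/2\le i<j}\xi_i\cdot\tilde\nu_{j-1-i}. \tag{6}$$
With the notation $[(\xi,\nu),(\tilde\xi,\tilde\nu)]=\nu\cdot\tilde\xi-\xi\cdot\tilde\nu$, it follows that
$$\langle D^j\theta,\tilde\theta\rangle-\langle\theta,D^j\tilde\theta\rangle
=\Omega_j(X,\tilde X):=\sum_{i=0}^{j-1}[X_{j-1-i},\tilde X_i]. \tag{7}$$

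**Theorem 1.** *For arbitrary boundary conditions the following are equivalent.*

(i) *The conditions are Gaussian.*

(ii) *The two operators $D^k$ and $D^{k-1}$ are symmetric and nonnegative on $\mathcal H$ for all $a<b$.*

(iii) *The forms $Q_k$ and $Q_{k-1}$ are symmetric and positive semidefinite on $\Lambda$.*

**Proof.** Clearly (i) implies (ii). Assume (ii), and let $j\in\{k-1,k\}$. Symmetry of $Q_j$ follows from (6). Choose a smooth function $\chi$ that equals 1 near 0 and vanishes on $[1,\infty)$. Then
$$\int_0^\infty\big|\partial_s^j\{s^i\chi(s/\rho)\}\big|^2\,ds=C_{ij}\,\rho^{2(i-j)+1}.$$
Let $R>1$, and take $\rho=R$ for $i<j$ and $\rho=1/R$ for $i\ge j$. On an interval of length $3R$, any given $X\in\Lambda$ is the boundary data of a linear combination $\theta$ of these functions, with $s$ the distance to an endpoint and with coefficients independent of $R$. Letting $R\to\infty$ in $0\le\|\theta^{(j)}\|^2+Q_j(X,X)$ proves (iii).

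Assume (iii), and define the shift $SX=(0,X_0,\dots,X_{k-2})$. By (7),
$$\Omega_j(X,\tilde X)=\Omega_k(S^{k-j}X,\tilde X).$$
The form $\Omega_k$ is nondegenerate and vanishes on $\Lambda$. Since $\dim\Lambda=2k$, the space $\Lambda$ is its own $\Omega_k$-orthogonal complement. As $\Omega_{k-1}$ also vanishes on $\Lambda$, we obtain
$$S\Lambda\subset\Lambda. \tag{8}$$
Hence every $\Omega_j$ vanishes on $\Lambda$, and every $p(D)$ with $\deg p\le k$ is symmetric.

For positivity, let $j=2n+d\le k$ with $d\in\{0,1\}$, and let $g(\mu)=\sum_{l=0}^nc_l\mu^{n-l}$, where $c_0$ may be zero. We claim that
$$\langle D^dg(D)^2\theta,\theta\rangle=\|\partial^dg(D)\theta\|^2+Q_j(Y,Y),\qquad Y=\sum_{l=0}^nc_lS^lX. \tag{9}$$
For $i\le j$ put $\theta_i=\sum_{l\le\min(i,n)}c_lD^{i-l}\theta$. For $i<j$, the vector $Y_i$ lists the endpoint values and inward derivatives of $\theta_i$. Moreover $\theta_n=g(D)\theta$, and
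$$D\theta_i=\theta_{i+1}-c_{i+1}\theta\quad(i<n),\qquad D\theta_i=\theta_{i+1}\quad(n\le i<j).$$
For $i<n$, Green's formula therefore gives
$$[Y_{j-1-i},Y_i]=\langle\theta_{j-i},\theta_i\rangle-\langle\theta_{j-1-i},\theta_{i+1}\rangle+c_{i+1}\langle\theta_{j-1-i},\theta\rangle .$$
The first two terms telescope, so
$$\sum_{i<n}[Y_{j-1-i},Y_i]=\sum_{l=0}^nc_l\langle\theta_{j-l},\theta\rangle-\langle\theta_{n+d},\theta_n\rangle
=\langle D^dg(D)^2\theta,\theta\rangle-\langle D^d\theta_n,\theta_n\rangle .$$
If $d=0$, the left side is $Q_j(Y,Y)$. If $d=1$, then $Q_j(Y,Y)$ has one further term, which equals $\langle D\theta_n,\theta_n\rangle-\|\theta_n'\|^2$. This proves (9).

If $X\in\Lambda$, then $Y\in\Lambda$ by (8). Apply (9) to the two terms of (2), taking for $j$ the even and the odd member of $\{k-1,k\}$, respectively. This gives $\langle p(D)\theta,\theta\rangle\ge0$. $\square$

Boundary conditions are *separated* if each equation involves only one endpoint. For these the criterion can be solved explicitly. Call $m_0,\dots,m_{n-1}$ a *Stieltjes sequence* if the Hankel matrices
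$$\{m_{i+l}\}_{0\le i,l\le(n-1)/2},\qquad \{m_{i+l+1}\}_{0\le i,l\le(n-2)/2}$$
are positive semidefinite. The first $n$ moments of a measure on $[0,\infty)$ form such a sequence. The empty sequence is allowed.

**Theorem 2.** *Separated boundary conditions are Gaussian if and only if at each endpoint they can be written, with derivatives taken in the inward direction, as*
$$\theta=\theta'=\dots=\theta^{(r-1)}=0,\qquad
\theta^{(r+2i+1)}=\sum_{l=0}^i(-1)^lm_l\,\theta^{(r+2i-2l)}\quad(0\le i<k-r), \tag{10}$$
*where $0\le r\le k$ and $m_0,\dots,m_{k-r-1}$ is a Stieltjes sequence. The parameters $(r,m)$ are unique, and they may be chosen independently at the two endpoints.*

**Proof.** We have $\Lambda=\Lambda_a\oplus\Lambda_b$, and the forms (6) and (7) split accordingly. A subspace at one endpoint on which $\Omega_k$ vanishes has dimension at most $k$, so both summands must have dimension $k$. It therefore suffices to find the $k$-dimensional spaces $\Lambda_a$ that satisfy Theorem 1(iii). The variables $\xi_i,\nu_i$ are now scalars. We use induction on $k$.

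Suppose first that $\xi_0\ne0$ for some $X\in\Lambda_a$. By (8), the vectors $X,SX,\dots,S^{k-1}X$ form a basis of $\Lambda_a$. Regard $\xi$ and $\nu$ as power series in $w$ modulo $w^k$, so that $S$ is multiplication by $w$. Dividing the two series of $X$ shows that $\Lambda_a$ is given by
$$\nu_i=\sum_{l\le i}m_{i-l}\,\xi_l,\qquad 0\le i<k,$$
for a unique sequence $m$. This is (10) with $r=0$. On any space of this form, the second sum in (6) cancels the terms of the first sum that contain $\xi_l$ with $l\ge j/2$. What remains is
$$Q_j(X,\tilde X)=\sum_{0\le i,l<j/2}m_{j-1-i-l}\,\xi_l\tilde\xi_i .$$
For $j=k-1$ and $j=k$ these are the two Hankel forms with their indices reversed. Hence (iii) holds exactly when $m$ is a Stieltjes sequence.

Suppose instead that $\theta(a)=0$ throughout $\Lambda_a$. For $k=1$ this is (10) with $r=1$, and (iii) holds. Let $k\ge2$. The vector whose only nonzero coordinate is $\nu_{k-1}$ is $\Omega_k$-orthogonal to $\Lambda_a$, and so belongs to it. Thus $\Lambda_a$ is described by $\theta(a)=0$ together with $k-1$ conditions on the derivatives of $\theta'$ of orders $0,\dots,2k-3$.

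If $\tilde\theta$ vanishes at $a$ and near $b$, then $\langle D^j\theta,\tilde\theta\rangle=\langle D^{j-1}\theta',\tilde\theta'\rangle$ for $j\ge1$. So $Q_j$ evaluated at $(\theta,\tilde\theta)$ equals $Q_{j-1}$ evaluated at $(\theta',\tilde\theta')$. Criterion (iii) therefore holds exactly when the conditions on $\theta'$ satisfy it with $k-1$ in place of $k$. The induction hypothesis gives (10) with $r\ge1$. $\square$

**Corollary 1.** *The conditions (1) are Gaussian if and only if $A$ and $B$ are both staircases.*

**Proof.** In (10) the derivatives on the right-hand sides are free. Hence (10) defines a coordinate subspace only when $m=0$, and the vanishing derivatives are then those indexed by $A_r$. $\square$

### 3.2. The endpoint matrices

The matrices $F_aW_-$ and $F_bW_+$ in [9], Proposition 2, are $\{(-\eta_j)^\alpha\}_{\alpha\in A,\,j\le k}$ and $\{\eta_j^\alpha\}_{\alpha\in B,\,j\le k}$. For distinct roots they are invertible exactly when $s_A(\eta)$ and $s_B(\eta)$ are nonzero. Call an integer a *hole* of $A$ if it lies between $\min A$ and $\max A$ but does not belong to $A$.

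**Theorem 3.** *For any set $A$ of $k$ nonnegative integers the following are equivalent.*

(i) *All holes of $A$ have the same parity.*

(ii) *Every nonzero real polynomial with exponents in $A$ has at most $k-1$ zeros in the open right half-plane, counted with multiplicity.*

(iii) *$s_A>0$ on $\mathcal R_k$.*

*If these conditions fail, then $s_A$ takes both signs on $\mathcal R_k$.*

**Proof.** Assume (i), and let $f$ be a polynomial as in (ii). We may take $\min A=0$. If all elements of $A$ are even, then $A=\{0,2,\dots,2k-2\}$, and (ii) follows from $f(z)=f(-z)$.

Otherwise both parities occur in $A$. A small perturbation cannot lower the number $n_+$ of zeros in the open right half-plane. We may therefore assume that all $k$ coefficients are nonzero and that $f(0)>0$. By varying the constant term we may also assume that $f$ has no imaginary zeros, since these must be among the finitely many zeros of its odd part.

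Put $n=\max A$. As $\omega$ runs from 0 to $\infty$, the continuous argument of $f(i\omega)$ moves from 0 to the limit $(n-2n_+)\pi/2$. It therefore passes through $-j\pi/2$ for every integer $j$ with $0<j<2n_+-n$.

If every hole is odd, let $h\ge1$ be the number of odd elements of $A$, so that $k=h+\lfloor n/2\rfloor+1$. The even values of $j$ give at least $n_+-\lfloor n/2\rfloor-1$ positive zeros of $\operatorname{Im}f(i\omega)$. Descartes' rule allows at most $h-1$, so $n_+\le k-1$.

If every hole is even, let $h\ge1$ be the number of even elements, so that $k=h+\lceil n/2\rceil$. The odd values of $j$ give at least $n_+-\lceil n/2\rceil$ positive zeros of $\operatorname{Re}f(i\omega)$. There are again at most $h-1$, so $n_+\le k-1$. This proves (ii).

The number $s_A(\eta)$ is the determinant of the real coefficient matrix of the remainders of $z^\alpha$, $\alpha\in A$, modulo $\prod_j(z-\eta_j)$. This is immediate for distinct $\eta_j$ and extends by continuity. So (ii) excludes zeros of $s_A$ on $\mathcal R_k$. Since $s_A(1,\dots,1)>0$ and $\mathcal R_k$ is connected, (iii) follows.

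It remains to find a negative value of $s_A$ when (i) fails. If two holes are adjacent, then two successive elements of $A$ form a translate of $C=\{0,d\}$ with $d\ge3$. In this case
$$s_C(\mathrm e^{i\phi},\mathrm e^{-i\phi})=\frac{\sin d\phi}{\sin\phi},$$
which is negative for $\phi$ slightly larger than $\pi/d$.

If no two holes are adjacent, take two successive holes of different parity. Around them, a run of successive elements of $A$ is a translate of $C=\{0,2,3,\dots,n-1,n+1\}$ with $n\ge4$ even. Here $|C|=n$, and Pieri's rule gives $s_C=e_1e_{n-1}-e_n$. At the tuple containing each of $\mathrm e^{\pm i\phi}$ exactly $n/2$ times, this equals $n^2\cos^2\phi-1$. It is negative for $\phi$ slightly smaller than $\pi/2$.

Translation does not change the sign of $s_C$. Finally, for any set $C$ of size $n$ and any $\eta\in\mathcal R_n$, expansion of the defining determinant gives
$$s_{C\cup\{\alpha\}}(\eta,\rho)=\begin{cases}\rho^{\alpha-n}\,\{s_C(\eta)+o(1)\},&\alpha>\max C,\ \rho\to\infty,\\[2pt] \rho^{\alpha}\,\{s_C(\eta)/e_n(\eta)+o(1)\},&\alpha<\min C,\ \rho\downarrow0.\end{cases}$$
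So a negative value persists as the other elements of $A$ are added one at a time. $\square$

**Remark.** Under (i), the dual Jacobi–Trudi identity writes $s_{A-\min A}$ as a minor of a Hurwitz matrix. The implication from (i) to (iii) can thus also be obtained from the total positivity theorems of Asner [1] and Kemperman [5]. The proof above uses the classical hodograph argument instead; see [2]. The main point of Theorem 3 is that no other Schur polynomial is zero-free on $\mathcal R_k$. A classification for the different domain $\mathbb R^k\setminus\{0\}$ is given by Khare and Tao [6].

The following standard observation will be used twice.

**Proposition 1.** *Let $F,G\in\mathbb R[e_1,\dots,e_k]$ be coprime, and suppose that $F$ takes both signs on $\mathcal R_k$. Then $\mathcal R_k$ contains a point where $G\ne0$ and in every neighbourhood of which $F$ takes both signs.*

**Proof.** The common zeros of $F$ and $G$ form an algebraic set of codimension at least two, so their complement $U$ in $\mathcal R_k$ is connected. The closures in $U$ of $\{F>0\}$ and $\{F<0\}$ are nonempty and cover $U$. They therefore meet. At a common point $F=0$, and hence $G\ne0$. $\square$

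**Corollary 2.** *A standard set $A$ satisfies the conditions of Theorem 3 if and only if it is one of the $2k$ staircases and co-staircases. For every other standard set, $s_A$ vanishes at a point of $\mathcal R_k$ with distinct entries.*

**Proof.** The complement of a standard set is its reflection under $j\mapsto2k-1-j$, and reflection preserves (i). So we may assume that $0\in A$. Let $r$ be the least nonnegative integer outside $A$. If $r=k$, then $A=A_k$. Otherwise $\max A=2k-1-r$, and there are exactly $k-r$ holes. They lie in $\{r,\dots,2k-1-r\}$ and include $r$. Hence they have the same parity exactly when $A=A_r$.

For the last assertion, apply Proposition 1 to $s_A$ and the discriminant $\prod_{i<j}(\eta_i-\eta_j)^2$. These are coprime because $s_A(1,\dots,1)\ne0$. $\square$

### 3.3. Existence of the smoother

We use a theorem of Dvornicich and Zannier [4] and Rajan [12]: *if $C\subset\mathbb N_0$ has $k\ge3$ elements, $0\in C$, $\gcd C=1$ and $C\ne\{0,\dots,k-1\}$, then $s_C$ is irreducible in $\mathbb C[z_1,\dots,z_k]$.*

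**Theorem 4.** *For $k\le2$ every standard pair $(A,B)$ is solvable. For $k\ge3$ a standard pair is solvable if and only if both sets are staircases or both are co-staircases. For every other standard pair and every interval, there is a nonempty open set of operators $\mathscr K$ of order $k$ for which $\mathscr K^\dagger\mathscr K$ has a negative eigenvalue on $\mathcal H$.*

**Proof.** *Sufficiency.* Pairs of staircases are covered by Corollary 1. Let $A=A_r^c$, $B=A_s^c$ and $\theta\in\mathcal H$. We claim that
$$\langle D^j\theta,D^k\theta\rangle=\|\theta^{(k+j)}\|^2,\qquad 0\le j\le k. \tag{11}$$
Integrating by parts $k-j$ times produces the boundary terms $\pm\theta^{(2j+l)}\theta^{(2k-1-l)}$ for $0\le l<k-j$. The two orders have an odd sum, which is at least $2k-1$. For such a term to survive at $a$, both orders must belong to $A_r$. But if two elements of $A_r$ have different parity, then one is at most $r-2$ and the other is at most $2k-r-1$. Their sum is then at most $2k-3$. The same argument applies at $b$, and (11) follows.

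Put $w=\theta^{(k)}$. At $a$ we have $w^{(j)}=0$ for all $j<k$ with $k+j\equiv r \pmod 2$, and similarly at $b$. Thus at each endpoint either all even or all odd derivatives of $w$ of order below $k$ vanish. Give $D$ a Dirichlet condition at that endpoint in the first case and a Neumann condition in the second. Let $\psi_n$ be the resulting orthonormal eigenfunctions, with eigenvalues $\mu_n\ge0$.

Then $w$ lies in the form domain of the $k$th power of this operator, and $\|w^{(j)}\|^2=\sum_n\mu_n^j\langle w,\psi_n\rangle^2$ for $j\le k$. By (11),
$$\langle p(D)\theta,D^k\theta\rangle=\sum_np(\mu_n)\langle w,\psi_n\rangle^2. \tag{12}$$
If $p\in\mathcal P$ and $p(D)\theta=0$, then $w=0$, so $\theta$ is a polynomial. Since $p(0)\ne0$, this forces $\theta=0$.

For $k\le2$ the only remaining pair, up to reflection of the interval, is $A=\{0,1\}$, $B=\{2,3\}$. Formula (3) and $\delta_{A,B}(p,0)=1$ give
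$$\delta_{A,B}(p,T)=1+\eta_1\eta_2\left\{\frac{\sinh^2\big(T(\eta_1+\eta_2)/2\big)}{(\eta_1+\eta_2)^2}-\frac{\sinh^2\big(T(\eta_1-\eta_2)/2\big)}{(\eta_1-\eta_2)^2}\right\},$$
interpreted by continuity when $\eta_1=\eta_2$. The number $\eta_1-\eta_2$ is either purely imaginary, or real and smaller in modulus than $\eta_1+\eta_2$. In both cases the expression in braces is positive, so $\delta_{A,B}>1$.

*Necessity.* Let $k\ge3$, and consider a pair that is not listed. We show that $\delta_{A,B}$, or $\delta_A^{\rm ev}$ if $A=B$, takes both signs on $\mathcal P\times(0,\infty)$. We may interchange $A$ and $B$ by reflecting the interval. Call a standard set *bad* if it is neither a staircase nor a co-staircase.

*Case 1: $0,1\in A$ and $0,1\notin B$.* Take $p(\mu)=\mu\tilde p(\mu)$ with $\tilde p(\mu)=\prod_{j=1}^{k-1}(\mu+\eta_j^2)$. Then $\varphi_2'',\dots,\varphi_{2k-1}''$ is the fundamental system for $\tilde p$. The first two rows of the determinant are the first two unit vectors, so
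$$\delta_{A,B}(p,T)=\delta_{A',B'}(\tilde p,T),\qquad A'=(A\setminus\{0,1\})-2,\quad B'=B-2. \tag{13}$$
The reduced problem is unbalanced, with $|A'|=k-2$ and $|B'|=k$.

Choose $\eta_1=\sigma+i\tau$ and $\eta_2=\sigma-i\tau$ with $\sigma,\tau>0$. Let $\eta_3,\dots,\eta_{k-1}$ be real, distinct and larger than $\sigma$. In formula (3) for the reduced problem, the exponent has maximal real part for exactly two sets $I$. These consist of all the $\eta_j$ together with either $-\eta_1$ or $-\eta_2$, and their terms are conjugate. Hence, as $T\to\infty$,
$$\delta_{A',B'}(\tilde p,T)=\mathrm e^{T(\sigma+\eta_3+\dots+\eta_{k-1})}\big\{2\operatorname{Re}(c\,\mathrm e^{-i\tau T})+o(1)\big\},$$
where $c$ is a nonzero multiple of
$$s_{A'}(-\eta_2,\dots,-\eta_{k-1})\;s_{B'}(-\eta_1,\eta_1,\eta_2,\dots,\eta_{k-1}).$$

The first factor is a nonzero polynomial, and so is the second. Indeed, $B$ contains $2k-2$ and $2k-1$, so the two largest elements of $B'$ are $2k-4$ and $2k-3$. In the determinant defining the second factor, the coefficient of $\eta_1^{4k-7}$ is therefore $\pm2$ times a generalized Vandermonde determinant in $\eta_2,\dots,\eta_{k-1}$.

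A nonzero polynomial cannot vanish on our open set of parameters $(\sigma,\tau,\eta_3,\dots)$, so we can arrange $c\ne0$. Then (13) takes both signs as $T$ varies. The same is true after replacing $p$ by $p+\epsilon\in\mathcal P$ for small $\epsilon>0$.

*Case 2: $A=B$ is bad.* By Theorem 3 and Corollary 2, $s_A$ takes both signs, and it does so at tuples with distinct entries because these are dense. Now apply (5).

*Case 3: $A$ is bad and $B$ is not a translate of $A$.* By (4) and homogeneity, it suffices to show that $s_As_B$ takes both signs. If $B$ is not bad, this follows from $s_B>0$. Suppose that both sets are bad.

If the differences within a standard set have a common divisor $d\ge2$, then $d(k-1)\le2k-1$. This forces $d=2$, and the set is $A_0$ or $A_1$. The irreducibility theorem therefore applies to $F=s_{A-\min A}$ and $G=s_{B-\min B}$. Distinct Schur polynomials are not proportional, so $F$ and $G$ are coprime. By Proposition 1, $FG$ takes both signs. It differs from $s_As_B$ by a power of $e_k>0$.

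These cases are exhaustive. If neither set is bad, the pair consists of $A_r$ and $A_s^c$ with $r,s\ge2$, which is Case 1. The only other possibility is that both sets are bad and $B=A+c$ with $c\ge1$. Then $0\notin B$, so $2k-1\in B$ and $\max A=2k-1-c$. It follows that $0,\dots,c-1\in A$. For $c\ge2$ this is again Case 1. For $c=1$ and $2\le j\le2k-1$ we have
$$j\in A\iff2k-1-j\notin A\iff2k-j\notin B\iff j-1\in B\iff j-2\in A.$$
Then $A=A_1$, which is not bad.

*Negative eigenvalues.* Fix $T$, and write $\delta$ for the determinant just shown to change sign. By rescaling, there are monic $p_0,p_1\in\mathcal P$ with $\delta(p_0,T)\,\delta(p_1,T)<0$.

As $v\to\infty$, the tuple $\eta$ belonging to $p+v$, divided by $v^{1/(2k)}$, converges to the tuple $\eta^*$ of right half-plane solutions of $(-z^2)^k=-1$. The convergence is uniform for $p$ on the segment from $p_0$ to $p_1$. The entries of $\eta^*$ form a geometric progression with ratio $\mathrm e^{i\pi/k}$. Up to nonzero row factors, $\{(\eta_j^*)^\alpha\}$ is therefore a Vandermonde matrix in the distinct numbers $\mathrm e^{i\pi\alpha/k}$. So $s_A(\eta^*)s_B(\eta^*)\ne0$, which is the classical regularity of such boundary conditions [10].

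By rescaling and (4) or (5), for large $v$ the function $p\mapsto\delta(p+v,T)$ has no zero on the segment. Consequently one of $p_0,p_1$ satisfies
$$\delta(p,T)\,\delta(p+v,T)<0.$$
This is an open condition on $p$, and it implies that $p(D)$ has an eigenvalue in $(-v,0)$. The preimage under the continuous map $\mathscr K\mapsto p$ is the required open set. In particular the pair is not solvable. $\square$

**Remark.** The exceptional pair for $k=2$ gives the non-self-adjoint boundary conditions of Beck's column [3]. Theorem 4 shows that the analogous clamped–free pair fails for every $k\ge3$, although each of its endpoints satisfies Corollary 2. We do not classify solvable conditions outside the standard family.

## 4. Consequences for inference

Suppose that $\mathscr L$ has an eigenvalue $-v_0<0$, and introduce a smoothing parameter by replacing $\mathscr L$ with $\lambda\mathscr L$. The smoother $(\mathbb I+\Delta\lambda\mathscr L)^{-1}$ then fails to exist at $\lambda=1/(\Delta v_0)$. For every smaller $\lambda$, the integral over $v\in(0,1)$ that approximates the log determinant in [9] passes through a singular operator at $v=\Delta\lambda v_0$. For fixed $\lambda$ this happens for all large $N$. The next example shows that ordinary penalties are affected.

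**Example.** Let $k=3$, $A=\{0,1,2\}$ and $B=\{3,4,5\}$. These are the boundary conditions of twice integrated Brownian motion. Take $\mathscr K=\partial(\partial+\kappa)^2$, so that
$$\mathscr L=D^3+2\kappa^2D^2+\kappa^4D .$$
By (13), the determinant is a principal cofactor of the fundamental matrix $\Phi(T)$ of $(D+\kappa^2)^2$. Since $\det\Phi(T)=1$, it equals the upper left entry of $\Phi(-T)$. This gives
$$\delta_{A,B}=\cosh\kappa T-\tfrac12\kappa T\sinh\kappa T .$$
For $\mathscr L+v$ with $v$ large, the determinant is positive by (4) and rescaling, because $s_A=1$ and $s_B=e_3^3$. Hence $\mathscr L$ has a negative eigenvalue whenever $\kappa T\tanh\kappa T>2$, and in particular whenever $\kappa(b-a)\ge2.07$.

In the absence of boundary information, [9] recommends conditions of Neumann type. For $k\ge2$ this advice has two readings. Setting the odd derivatives to zero gives $A=B=A_0$, which is Gaussian. Setting the $k$ highest derivatives to zero gives $A=B=A_k^c$, the conditions of the natural smoothing spline. This pair is solvable by (12), but it is not Gaussian. No other choice of fixed boundary conditions can be Gaussian and keep the unpenalized polynomials of the natural spline.

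**Corollary 3.** *Let $k\ge2$. Under any Gaussian boundary conditions, separated or not, the null space of $D^k$ contains only constants.*

**Proof.** Let $\theta\in\mathcal H$ satisfy $D^k\theta=0$. For $\epsilon>0$, the polynomial $\mu^k-k\epsilon^{k-1}\mu+(k-1)\epsilon^k$ is nonnegative on $[0,\infty)$. Hence $\langle D\theta,\theta\rangle\le\epsilon\|\theta\|^2$. The cut-off argument in Theorem 1 applies also to $j=1$ and gives $Q_1\ge0$ on $\Lambda$. Thus $\|\theta'\|^2\le\epsilon\|\theta\|^2$ for every $\epsilon>0$. $\square$

A Gaussian model that ranges over all penalties must therefore either let the boundary conditions vary with the penalty or use those of Theorem 1. In the separated case the available conditions are exactly (10). Their parameters can be estimated along with $\mathscr L$, with no constraint linking the two.
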